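# Universal Ising Models on a Budget: Coupling Strength, Auxiliary Spins and an Inverse-Square Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how strong the couplings of a universal Ising representation must be. Write a binary conditional mean $f:\{-1,1\}^p\to[-1,1]$ as the minimum of a two-body Hamiltonian over auxiliary spins, and call the sum of the absolute fields and couplings its *strength*. The construction of Lee, Lu, Kuo, Liu and Hu has worst-case strength of order $p4^p$. We show that the least strength is within a constant factor of the summed largest effects of the covariates, and hence is $O(p)$. Our main theorem gives the price in spins. At strength $L$, representing every $f$ exactly takes

$$\Theta\Big(\frac{2^p}{L^2\log(2^p/L^4)}\Big)$$

auxiliary spins for $Cp\le L\le 2^{p/4}/p^C$. For all larger $L$ it takes $2^{p/2}$ spins, up to a factor polynomial in $p$. As a consequence, in an explicit parameter range, binary regression with $k$ auxiliary spins, strength $L$ and $n$ samples has minimax risk of order $L\sqrt{k\log k/n}$.

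## 1 Introduction

We study the coupling strength needed for universality in binary regression. Let $m(A)=\mathbb E[B|A]$, with $A\in\{-1,1\}^p$ and $B\in\{-1,1\}$. Lee et al. [1] express every such $m$ as the energy of a two-body Hamiltonian on $X=(A,A_{\rm aux})$, evaluated at a selected auxiliary state $\alpha(A)$. In their proof this state is a ground state, so

$$m(A)=\min_{A_{\rm aux}}H(A,A_{\rm aux}),\qquad H(X)=\sum_{i<j}J_{ij}X_iX_j+\sum_i r_iX_i+K_0. \tag{1.1}$$

We take (1.1) as the meaning of representation. With an unrestricted selector, any $\pm1$-valued target could simply be copied into one auxiliary spin.

Lee et al. interpret the model through its vertices, edges and couplings, and they bound the first two. Their couplings are large. For a $\pm1$-valued target they use $2^p$ gadgets, each with $\Theta(p)$ edges and a penalty factor above $2^p$. A function bounded by $1$ is thus written with coefficients whose absolute values sum to order $p4^p$. This sum is the $\ell_1$ norm of the regression coefficients, and it also bounds the energy scale of the spin system.

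Two established approaches give points of comparison.

1. **Binary Expansion.** Expanding $m$ in all products of covariates [2] needs no auxiliary spins. The worst-case $\ell_1$ norm of the coefficients is $\Theta(2^{p/2})$.
2. **Quadratization.** Anthony, Boros, Crama and Gruber [3] show that $\Theta(2^{p/2})$ auxiliary spins are necessary and sufficient in (1.1) when coefficients are unrestricted. Their auxiliary variables stand for fixed products of covariates. This forces an $\ell_1$ norm of $\Omega(2^{p/2}/\sqrt p)$ (Proposition 2.1).

All three representations have exponentially large norm, which raises two questions.

**Question 1.** What property of $m$ determines the least total coupling that represents it?

**Question 2.** Given a budget $L$ on the total coupling, how many auxiliary spins does universality need?

**Contributions.** We answer the first question up to constants. We answer the second up to constants until the number of spins comes within a $\mathrm{poly}(p)$ factor of its unconstrained minimum.

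- **Strength Measures Covariate Effects.** The least strength of $f$ has the order of $\sum_i\omega_i(f)$, where $\omega_i(f)$ is the largest change caused by flipping covariate $i$ (Theorem 2.1). The order of the interactions plays no role.
- **An Inverse-Square Law.** Up to an explicit logarithm, the number of spins falls as $2^p/L^2$ (Theorem 3.1). At the least possible order of strength, $\Theta(p)$, it is $\Theta(2^p/p^3)$. The optimal size from [3] is reached, up to a factor $\mathrm{poly}(p)$, at strength $2^{p/4}$, and the exponent $1/4$ is optimal.
- **A Minimax Rate.** We find the estimation rate when the graph and the auxiliary states are unknown (Theorem 3.2). The consistency theorem of [1] holds both fixed.

**Organization.** Section 2 answers Question 1. Section 3 answers Question 2 and derives the minimax rate. Sections A and B contain the discussion and related work. Sections C to E contain the background and the proofs.

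**Notations.** We write $\log$ for the base-two logarithm and $\operatorname{dist}(x,y)$ for the fraction of coordinates in which two strings differ. Implied constants are absolute unless they carry a subscript. We write $\tilde O(s)$ for $O(s\log^C(2s))$. Circuits have fan-in two, and every Boolean function of $q$ bits has a circuit of size $O(2^q)$.

## 2 Construction of Universality at Small Strength

Section 2.1 defines the two resources and collects our tools. Section 2.2 identifies the least strength of a function.

### 2.1 Preliminaries

**Definition 2.1 (Strength and Cost).** The *strength* of $H$ is $\|H\|=\sum_{i<j}|J_{ij}|+\sum_i|r_i|$. A function has *cost* $(k,L)$ if it has a representation (1.1) with at most $k$ auxiliary spins and strength at most $L$.

**Definition 2.2 (Covariate Effects).** Let $A^{(i)}$ be $A$ with coordinate $i$ flipped. Put $\omega_i(f)=\max_A|f(A)-f(A^{(i)})|$ and $\omega(f)=\sum_i\omega_i(f)$.

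We use the next lemma without further mention. For its first part, give the two functions disjoint auxiliary spins. The other parts follow directly from the definition.

**Lemma 2.1 (Closure).**

1. If $F_1,F_2$ have costs $(k_1,L_1),(k_2,L_2)$ and $\lambda_1,\lambda_2\ge0$, then $\lambda_1F_1+\lambda_2F_2+\text{const}$ has cost $(k_1+k_2,\lambda_1L_1+\lambda_2L_2)$.
2. Identifying, negating or fixing arguments does not increase the cost.
3. Minimizing over $t$ arguments adds $t$ auxiliary spins and no strength.

We next record the upper bound of [3], together with a crude bound on the strength.

**Lemma 2.2 (Table Lookup).** Every $f:\{-1,1\}^p\to[-1,1]$ has cost $(3\cdot2^{p/2},O(8^p))$. In particular, a bounded function of $O(1)$ spins has cost $(O(1),O(1))$.

When the strength is small, most spins are cheap to flip, so information must be stored redundantly. We use expander codes [4].

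**Lemma 2.3 (Codes with a Restoring Penalty).** Let $\rho=10^{-4}$. For each $n\ge1$ and $\eta\in(0,1]$ there are a length $n'\le(1+\eta)n$, a map $E_\eta:\{-1,1\}^n\to\{-1,1\}^{n'}$ and a function $S\ge0$ on $\{-1,1\}^{n'}$ with these properties.

1. The word $E_\eta(x)$ begins with $x$. A circuit of size $O(n^2)$ computes $E_\eta$, and one of size $O(n)$ recognizes its image.
2. The function $S$ has cost $(O(n),O(1))$ and vanishes on this image.
3. If $\operatorname{dist}(y,E_\eta(x))\le\rho\eta^2$, then $S(y)\ge\operatorname{dist}(y,E_\eta(x))$.

Write $E=E_1$ for every message length, and put $\delta=\rho/2$. By parts 2 and 3, distinct words of $E$ are more than $\rho$ apart. Hence **a string lies within $\delta$ of at most one word of $E$**.

Probabilistically checkable proofs of proximity supply penalties of constant strength.

**Lemma 2.4 (Proximity Penalties).** Let $\mathcal R$ be a nonempty set of tuples $(x^1,\dots,x^g)$, where $g\le3$ and each block is a spin string of fixed positive length. Suppose that $s$ is at least the total length and that a circuit of size $s$ recognizes $\mathcal R$. Then some $T\ge0$ of cost $(\tilde O(s),O(1))$ vanishes on $\mathcal R$ and satisfies

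$$T(x)<1\ \Longrightarrow\ \text{some } z\in\mathcal R \text{ has } \operatorname{dist}(x^i,z^i)\le\delta \text{ for all } i.$$

In this conclusion, a block that consists of one spin must match exactly. The last two lemmas let us evaluate a circuit at a strength that does not depend on its size.

**Lemma 2.5 (Circuits at Small Strength).** Let $\Phi:\{-1,1\}^q\to\{-1,1\}^M$ have a circuit of size $s\ge q+M$. Let $w_1,\dots,w_q,W_1,\dots,W_M\ge0$. There is a function $G(a,u)$ of cost $\big(\tilde O(s+q^2),\,O(\sum_iw_i+\sum_jW_j)\big)$ such that $G(a,\Phi(a))=0$ and

$$G(a,u)\ge\min_{a'}\Big\{\sum_iw_i\mathbb 1\{a_i\ne a_i'\}+\sum_jW_j\mathbb 1\{u_j\ne\Phi_j(a')\}\Big\}. \tag{2.1}$$

Section D.1 proves Lemmas 2.2 to 2.5.

### 2.2 Binary Regression at Small Strength

**Theorem 2.1 (Strength Measures Covariate Effects).** Let $f:\{-1,1\}^p\to\mathbb R$. Every Hamiltonian that represents $f$ has $\|H\|\ge\omega(f)/4$. Conversely, $f$ has cost $(\tilde O(2^p),O(\omega(f)))$.

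*Proof Sketch.* The lower bound follows by flipping one covariate at a time. The upper bound has two steps.

**Step 1.** Compute the first $3p$ binary digits of $f$ with Lemma 2.5. Charge about $\omega_i(f)$ for misreading covariate $i$, so that misreading never lowers the energy.

**Step 2.** The remainder has size at most $8^{-p}$, so Lemma 2.2 represents it exactly at constant strength. Section D.2 gives the details. □

Every conditional mean has $\omega\le2p$, and parity attains this value. The worst-case strength is therefore $\Theta(p)$.

The construction in [1] has a selector that does not depend on $f$, and it has an energy gap above its ground states. Either feature alone forces exponential strength at its size.

**Proposition 2.1 (Fixed Selectors and Gaps).**

1. For any fixed features $\phi_1,\dots,\phi_D:\{-1,1\}^p\to\{-1,1\}$, there is a $\pm1$-valued $f$ such that $f=K_0+\sum_j\theta_j\phi_j$ implies $1+2\sum_j|\theta_j|\ge\sqrt{2^{p-1}/\ln(4D+4)}$.
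2. There is an $f:\{-1,1\}^p\to[-1,1]$ with the following property. If $H$ represents $f$ and $H(A,A_{\rm aux})-f(A)$ never lies in $(0,1)$, then $4\|H\|\ge2^{(p-1)/2}-p$.

*Proof.* See Section D.3. □

## 3 An Inverse-Square Law for Universal Ising Representations

Section 3.1 builds a memory and a device that reads it. Section 3.2 combines them to prove the main theorem. Section 3.3 turns to estimation.

### 3.1 Storage and Readout

The first lemma is the source of the exponent $2$. It stores $2^q$ bits per target spin, using couplings of average total size about $2^{q/2}$ per spin. The parameter $\kappa$ supplies the logarithmic gain.

**Lemma 3.1 (Storage).** Let $\kappa\ge1$ be a power of two with $\kappa^2\le2^q$, and let $z_1,\dots,z_n:\{-1,1\}^q\to\{-1,1\}$. There are a map $\Phi:\{-1,1\}^q\to\{-1,1\}^M$ and real numbers $\theta_{ij}$ such that

$$z_j=\sum_{i=1}^M\theta_{ij}\Phi_i\quad\text{for all }j,\qquad \frac1n\sum_{i,j}|\theta_{ij}|\le3\sqrt{2^q/\kappa}.$$

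Both $M$ and the circuit size of $\Phi$ are $O(4^\kappa2^q)$.

The second lemma reads one entry of an encoded table. It uses only linearly many spins, and corrupting the encoding lowers the output by at most a constant times the corrupted fraction.

**Lemma 3.2 (Readout).** There is an absolute constant $\lambda$ such that the following holds for each $h\ge1$. Tables $D:\{-1,1\}^h\to\{-1,1\}$ have encodings $\mathcal C(D)$ of a common length $O(2^h)$. Some function $R(y,b)$ of cost $(O(2^h),O(h))$ satisfies, for all $D$, $y$ and $b$,

$$R(\mathcal C(D),b)=D(b),\qquad R(y,b)+\lambda\operatorname{dist}(y,\mathcal C(D))\ge D(b). \tag{3.1}$$

*Proof.* See Sections E.1 and E.2. □

### 3.2 Auxiliary Spins versus Coupling Strength

**Definition 3.1 (Budgeted Universal Size).** Let $\mathcal F(p,k,L)$ be the set of functions $\{-1,1\}^p\to[-1,1]$ of cost $(k,L)$. Let $N_{\rm aux}(p,L)$ be the least $k$ for which this set contains every such function. Put

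$$\Psi(p,L)=\frac{2^p}{L^2\log(2+2^p/L^4)}.$$

By Theorem 2.1, $N_{\rm aux}(p,L)=\infty$ when $L<p/2$.

**Theorem 3.1 (Inverse-Square Law).** There are absolute constants $c>0$ and $C_0,C_1,p_0\ge1$ such that, for all $p\ge p_0$ and $L\ge C_0p$,

$$c\big(\Psi(p,L)+2^{p/2}\big)\ \le\ N_{\rm aux}(p,L)\ \le\ C_1\Psi(p,L)+p^{C_1}2^{p/2}.$$

*Proof Sketch.*

**Step 1.** Arrange a $\pm1$-valued target as a matrix. Use Lemma 3.1 to pull a register toward the encoding of the requested row, and read the requested entry with Lemma 3.2.

**Step 2.** Treat a real target digit by digit. Later digits have smaller weight, so they can use more strength and fewer spins.

**Step 3.** For the lower bound, sparsify the Hamiltonian by sampling its terms, and count the sparse Hamiltonians. □

We carry out Step 1 here. Section E.3 gives Steps 2 and 3.

**Proposition 3.1 (Boolean Targets).** Let $1\le q<p$, and let $\kappa\ge1$ be a power of two with $\kappa^2\le2^q$. Every $f:\{-1,1\}^p\to\{-1,1\}$ has cost

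$$\Big(O(2^{p-q})+\tilde O(4^\kappa2^q),\ \ O\big(p+\sqrt{2^q/\kappa}\big)\Big).$$

*Proof.* Write $A=(a,b)$, where $a$ has $q$ coordinates. Put $D_a=f(a,\cdot)$.

**Step 1: Store the Rows.** Apply Lemma 3.2 with $h=p-q$, and let $n=O(2^{p-q})$ be the encoding length. Apply Lemma 3.1 to the functions $z_j(a)=\mathcal C(D_a)_j$. Define the two-body term

$$H_{\rm mem}(u,y)=\frac\lambda2\Big(1-\frac1n\sum_{i,j}\theta_{ij}u_iy_j\Big).$$

For every $a'$ and $y$,

$$H_{\rm mem}(\Phi(a'),y)=\lambda\operatorname{dist}(y,\mathcal C(D_{a'})). \tag{3.2}$$

Flipping $u_i$ changes $H_{\rm mem}$ by at most $W_i:=\frac\lambda n\sum_j|\theta_{ij}|$. Moreover, $2\|H_{\rm mem}\|=\sum_iW_i\le3\lambda\sqrt{2^q/\kappa}$.

**Step 2: Enforce the Address.** Apply Lemma 2.5 to $\Phi$, with output weights $W_i$ and all input weights equal to $2$. Set

$$F(a,b)=\min_{u,y}\big\{G(a,u)+H_{\rm mem}(u,y)+R(y,b)\big\}.$$

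Adding the costs of the three terms shows that $F$ has the stated cost.

**Step 3: Identify the Ground-State Energy.** The choice $u=\Phi(a)$, $y=\mathcal C(D_a)$ gives $F(a,b)\le f(a,b)$. Now take any $u,y$, and let $a'$ attain the minimum in (2.1). Replace $u$ by $\Phi(a')$ one coordinate at a time. By the choice of $W_i$ and (3.2),

$$G(a,u)+H_{\rm mem}(u,y)\ge2\cdot\mathbb 1\{a\ne a'\}+\lambda\operatorname{dist}(y,\mathcal C(D_{a'})).$$

Add $R(y,b)$ and use (3.1). The total is at least $2\cdot\mathbb 1\{a\ne a'\}+f(a',b)\ge f(a,b)$. Hence $F=f$. □

At strengths exponentially below $2^{p/4}$, interactions of higher order save only a constant factor.

**Corollary 3.1.1 (Two-Body Terms Are Optimal).** Fix $\gamma>0$ and $d\ge2$. For large $p$ and $C_0p\le L\le2^{(1/4-\gamma)p}$,

$$N_{\rm aux}(p,L)=\Theta_\gamma\Big(\frac{2^p}{pL^2}\Big).$$

If terms of order up to $d$ are allowed, with total absolute coefficient at most $L$, universality still needs $\Omega(2^p/(dpL^2))$ auxiliary spins.

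*Proof.* See Section E.3. □

### 3.3 Estimation with Unknown Auxiliary States

Observe $n$ independent copies of $(A,B)$, with $A$ uniform on the cube. Write $\|g\|_2^2=\mathbb E[g(A)^2]$.

**Theorem 3.2 (Minimax Rate).** Fix $\gamma\in(0,1)$ and let $k$ be large in terms of $\gamma$. Suppose that

$$2\log k\le p\le k,\qquad L\ge2C_0\log k,\qquad kL^2\log k\le n\le k^{3-\gamma}/L^2.$$

Then

$$\inf_{\hat m}\ \sup_{m\in\mathcal F(p,k,L)}\mathbb E\|\hat m-m\|_2^2=\Theta_\gamma\Big(L\sqrt{\frac{k\log k}{n}}\Big).$$

*Proof.* See Section E.4. □

**Remark 3.1.** With a known selector, the problem is $\ell_1$-constrained linear regression on $O(k^2)$ features. Its risk is $O(L\sqrt{\log k/n})$. Not knowing the auxiliary states therefore costs a factor of order at least $\sqrt k$ in this range.

# Appendix

## A Discussion and Conclusion

The total coupling of a most economical representation can be read from the regression function: up to a constant, it is the sum of the largest covariate effects. What a complicated function needs beyond this can be paid in spins or in further strength. In the range of Corollary 3.1.1, a model with $k$ spins and strength $L$ can hold an arbitrary table of order $kL^2\log k$ entries, and no larger one. The same quantity governs the statistical risk.

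## B Related Work

**Universal Spin Models and Quadratization.** The construction of [1] builds on [5]. The closest earlier result is the $\Theta(2^{p/2})$ bound of [3], which is the case $L=\infty$ of our problem. See [6] for a survey. Auxiliary spins are also used to reduce the largest single coefficient [7], and quantum locality-reducing gadgets obey lower bounds on interaction strength [8]. We know of no earlier determination of the universal size under a budget on total coupling.

**Proofs of Proximity and Codes.** Proofs of proximity were introduced in [9, 10]. They already show that any constraint can be tested by local constraints of bounded total weight. Lemma 2.5 and Theorem 2.1 adapt that idea to weights and exact real values. Used alone, it does not convert extra strength into fewer spins. Nested high-rate codes, as in Lemma 3.2, appear in [14] for relaxed local correction. A witness that carries one encoded row of a table is familiar from Merlin–Arthur communication [15].

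**Sparsification and Convex Geometry.** Our lower bound uses Maurey's sampling argument [16]. A parallel bound of $\Omega(n\log n/\varepsilon^2)$ bits holds for cut sketches [17]. There the decoder is unrestricted, whereas here the Hamiltonian must decode itself within the same two budgets. The gain $\sqrt\kappa$ in Lemma 3.1 mirrors the known inradius bound for random sign polytopes [18]. We need a dictionary with a small circuit, and obtain one from Littlewood's mixed-norm inequality [19].

### B.1 Limitation

Theorem 3.1 leaves a factor $\mathrm{poly}(p)$ undetermined for $L\ge2^{p/4}/\mathrm{poly}(p)$, and it does not cover $p/2\le L<C_0p$. The constants are large, so the results say little about small $p$, and we report no experiments. Our representations concern exact ground states. Their gaps are small, as Proposition 2.1 shows they must be. The estimator in Theorem 3.2 is not computationally efficient.

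## C Supplementary Theoretical Background

Apart from textbook facts, we use one external result. It is Corollary 8.4 of [12], which builds on [11]. We use the formulation in [13, Definition 2.8 and Lemma 2.9].

**Theorem C.1 (Short Proofs of Proximity).** Fix $\varepsilon>0$. Let $\mathcal P\subseteq\{-1,1\}^n$ be recognized by a circuit of size $s\ge n$. There is a randomized verifier that makes $O_\varepsilon(1)$ queries to an input $x$ and to a binary proof $\pi$ of length $s\,\mathrm{polylog}\,s$, such that:

1. If $x\in\mathcal P$, some $\pi$ is accepted with probability $1$.
2. If $\operatorname{dist}(x,z)>\varepsilon$ for all $z\in\mathcal P$, every $\pi$ is rejected with probability at least $1/2$.

We apply it only with the absolute constant $\varepsilon=\delta/6$.

## D Proofs in Section 2

### D.1 Proofs of Lemmas 2.2 to 2.5

*Proof of Lemma 2.2.* Split $A=(a,b)$ into parts of lengths $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. Introduce a $0/1$ variable $u_s$ for each value $s$ of $a$, and one variable $v_t$ for each value $t$ of $b$. Each is $(1+X)/2$ for a new spin $X$. The nonnegative integer

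$$P(a,u)=\Big(\sum_su_s-1\Big)^2+\sum_i\Big(\sum_ss_iu_s-a_i\Big)^2$$

vanishes exactly when $u$ is the indicator of $a$. Put

$$H=\sum_{s,t}f(s,t)u_sv_t+(2^p+1)\big(P(a,u)+P(b,v)\big).$$

If both penalties vanish, then $H=f(A)$. Otherwise $H\ge1$. Each of the $p+2$ squares has strength $O(2^p)$, so $\|H\|=O(p4^p)=O(8^p)$. □

*Proof of Lemma 2.3.* Put $n_c=\lfloor\eta n\rfloor$ and $n'=n+n_c$. If $n_c=0$, then $\rho\eta^2n'<1$, and the identity map with $S=0$ works. Otherwise $n_c\ge\eta n'/4$.

**Step 1: Expansion.** Join each of $n'$ coordinates to seven independent uniform choices among $n_c$ checks, keeping repeated edges. Suppose a set of $s\le\rho\eta^2n'$ coordinates has fewer than $4s$ neighbors. Then at least $3s$ of its $7s$ choices repeat an earlier choice. The probability that such a set of size $s$ exists is at most

$$\binom{n'}s2^{7s}\Big(\frac{7s}{n_c}\Big)^{3s}\le\Big(\frac{e\,2^7\,7^3\,n's^2}{n_c^3}\Big)^s\le\big(e\,2^{13}\,7^3\rho^2\big)^s\le3^{-s}.$$

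These probabilities sum to less than one, so some graph has no such set. In that graph, for every set $U$ of at most $\rho\eta^2n'$ coordinates, at least $2\cdot4|U|-7|U|=|U|$ checks have exactly one edge to $U$.

**Step 2: The Code.** A check is satisfied when the product of the spins along its edges is $1$. The strings satisfying all checks form a binary linear code of dimension at least $n$. Choose an information set, place $n$ of its coordinates first, and fix its other coordinates to $1$. This defines a linear map $E_\eta$. The graph has $7n'$ edges, so part 1 follows.

**Step 3: The Penalty.** Let $S(y)$ be the number of violated checks divided by $n'$. Part 3 follows from Step 1, applied to the coordinates where $y$ and $E_\eta(x)$ differ. For a check with $w$ edges,

$$\mathbb 1\{y_{i_1}\cdots y_{i_w}=-1\}=\min_{z_1,\dots,z_{w-1}}\sum_{t=1}^w\mathbb 1\{z_t\ne z_{t-1}y_{i_t}\},\qquad z_0=z_w=1.$$

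This has cost $(O(w),O(w))$ by Lemma 2.2. Summing over the checks and dividing by $n'$ proves part 2. □

*Proof of Lemma 2.4.* Let the blocks have lengths $n_i$ with sum $n$. Form $\bar x$ by repeating block $i$ exactly $\lceil n/n_i\rceil$ times. Each repeated block has length between $n$ and $2n$, so $\operatorname{dist}(\bar x,\bar z)\ge\operatorname{dist}(x^i,z^i)/6$ for all $i$.

The set $\{\bar z:z\in\mathcal R\}$ has a circuit of size $O(s)$. Apply Theorem C.1 to it, and let $n_\pi=\tilde O(s)$ be the proof length. Call $x$ *far* if $\bar x$ is more than $\delta/6$ from this set.

Draw the verifier's coins $8(n+n_\pi)$ times independently. For a far $x$ and any $\pi$, Hoeffding's inequality shows that fewer than a quarter of these runs reject with probability at most $e^{-(n+n_\pi)}$. There are at most $2^{n+n_\pi}$ pairs $(x,\pi)$. We can therefore fix coins for which at least a quarter of the runs reject every such pair.

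Let $T(x)$ be four times the minimum over $\pi$ of the fraction of rejecting runs. Each run is a decision tree of constant depth, and so depends on $O(1)$ spins. Lemma 2.2 gives the cost. The function $T$ vanishes on $\mathcal R$ and is at least $1$ at every far $x$. □

*Proof of Lemma 2.5.* Put $W=\sum_jW_j$. If $W=0$, take $G=0$. Otherwise form $\bar u$ by repeating $u_j$ exactly $\lceil MW_j/W\rceil$ times, and form $\bar\Phi$ in the same way. These strings have length at most $2M$.

Introduce a register $x$ intended to hold $E(a)$. Introduce a register $y=(\bar u,y')$ intended to hold $E(\bar\Phi(a))$. It has length at most $4M$, and only the spins $y'$ are new. Let $T_0$ and $T_i$ be the penalties of Lemma 2.4 for

$$\{(E(a'),E(\bar\Phi(a')))\}_{a'}\qquad\text{and}\qquad\{(E(a'),a_i')\}_{a'}.$$

By part 1 of Lemma 2.3, these sets have circuits of sizes $O(s)$ and $O(q)$. Define

$$G(a,u)=\min_{x,y'}\Big\{WT_0(x,y)+4WS(y)+\sum_iw_iT_i(x,a_i)\Big\}.$$

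This has the stated cost, and the intended assignment gives $G(a,\Phi(a))=0$.

To prove (2.1), fix $x$ and $y'$. If $T_0\ge1$, the expression is at least $W$, and $a'=a$ suffices. Otherwise, for some $a'$, the registers $x$ and $y$ lie within $\delta$ of $E(a')$ and $E(\bar\Phi(a'))$. Part 3 of Lemma 2.3 gives

$$4WS(y)\ge\frac{4W}{4M}\sum_j\frac{MW_j}{W}\mathbb 1\{u_j\ne\Phi_j(a')\}=\sum_jW_j\mathbb 1\{u_j\ne\Phi_j(a')\}.$$

Also, $E(a')$ is the only codeword within $\delta$ of $x$. Hence $T_i(x,a_i)\ge1$ whenever $a_i\ne a_i'$. □

### D.2 Proof of Theorem 2.1

**Step 1: Lower Bound.** Flipping $A_i$ changes $H$ by at most $2(|r_i|+\sum_j|J_{ij}|)$ at every auxiliary state. The same bound holds for the minimum. Summing over the covariates counts each coupling at most twice, so $\omega(f)\le4\|H\|$.

**Step 2: Digits.** Constant functions are trivial. Otherwise scale so that $\omega(f)=1$, and subtract a constant so that $|f|\le1$. Every $x\in[-1,1]$ equals $(\sigma+x')/2$ for some $\sigma\in\{-1,1\}$ and $x'\in[-1,1]$. Iterating gives

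$$f=\tilde f+8^{-p}g,\qquad \tilde f=\sum_{t=1}^{3p}2^{-t}f_t,\qquad f_t\in\{-1,1\},\quad|g|\le1. \tag{D.1}$$

By Lemma 2.2, the remainder $8^{-p}g$ has cost $(3\cdot2^{p/2},O(1))$.

**Step 3: The Leading Part.** The map $\Phi=(f_1,\dots,f_{3p})$ has a circuit of size $O(p2^p)$. Apply Lemma 2.5 with $W_t=2^{1-t}$ and $w_i=\omega_i(\tilde f)\le\omega_i(f)+2\cdot8^{-p}$. These weights sum to $O(1)$. For any $u$, let $a'$ attain the minimum in (2.1). Then

$$G(A,u)+\sum_t2^{-t}u_t\ge\sum_i\omega_i(\tilde f)\mathbb 1\{A_i\ne a_i'\}+\tilde f(a')\ge\tilde f(A).$$

At $u=\Phi(A)$ the left side equals $\tilde f(A)$. Thus $\tilde f$ has cost $(\tilde O(2^p),O(1))$, and so does $f$. □

### D.3 Proof of Proposition 2.1

We first recall the dimension count of [3].

**Lemma D.1.** Some $f:\{-1,1\}^p\to[-1,1]$ has no representation with $p+k<2^{(p-1)/2}$, where $k$ is the number of auxiliary spins.

*Proof.* Put $v=p+k$ and fix a selector $\alpha$. The functions $H(A,\alpha(A))$ form a subspace of dimension at most $1+v(v+1)/2\le2v^2<2^p$. There are finitely many choices of $k$ and $\alpha$, and finitely many proper subspaces cannot cover $[-1,1]^{2^p}$. □

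**Part 1.** Put $\tau=\sqrt{\ln(4D+4)/2^{p-1}}$ and choose a uniformly random $\pm1$-valued $f$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ we have $|\mathbb E_A[f\phi]|\le\tau$ for all $\phi\in\{1,\phi_1,\dots,\phi_D\}$. Any expansion of $f$ has $|K_0|\le1+\sum_j|\theta_j|$. Hence $1=\mathbb E_A[f^2]\le\tau(1+2\sum_j|\theta_j|)$.

**Part 2.** Take $f$ from Lemma D.1. Call an auxiliary spin *light* if $|r_i|+\sum_j|J_{ij}|<1/2$. Flipping a light spin changes the energy by less than $1$, so it takes minimizers to minimizers. All light spins can therefore be fixed to $1$ without changing the minimum. At most $4\|H\|$ auxiliary spins remain, and Lemma D.1 applies. □

## E Proofs in Section 3

### E.1 Proof of Lemma 3.1

**Step 1: Small Matrices.** For a $\kappa\times\kappa$ matrix $Z$, let $\nu(Z)$ be the least value of $\sum|\theta_{\sigma\tau}|$ over expansions $Z=\sum\theta_{\sigma\tau}\sigma\tau^\top$ with $\sigma,\tau\in\{-1,1\}^\kappa$. This is a norm, and its dual is $\nu^*(Y)=\max_{\sigma,\tau}\sigma^\top Y\tau$. Write $Y_s$ for row $s$ of $Y$. Averaging over $\tau$ and using Khintchine's inequality gives Littlewood's bound

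$$\nu^*(Y)\ge\mathbb E_\tau\sum_s|\langle Y_s,\tau\rangle|\ge\frac1{\sqrt3}\sum_s\|Y_s\|_2.$$

By duality, $\nu(Z)\le\sqrt3\max_s\|Z_s\|_2$.

**Step 2: The Dictionary.** Put $w=2^q/\kappa^2$. Write $a=(s,s',t)$, where $s,s'\in\{1,\dots,\kappa\}$ and $t\in\{-1,1\}^{\log w}$. Let $\chi$ range over the $w$ parity functions of $t$. Draw independent uniform signs $\xi(a)$ and define

$$\Phi_{\sigma,\tau,\chi}(a)=\xi(a)\,\sigma_s\,\tau_{s'}\,\chi(t).$$

There are $M=4^\kappa w$ such functions. Computing $\xi$ takes $O(2^q)$ gates. Computing all the factors $\sigma_s$, $\tau_{s'}$ and $\chi(t)$ takes $O(\kappa2^\kappa+w)$ gates. Each product takes $O(1)$ more, so the circuit has size $O(4^\kappa2^q)$.

**Step 3: The Coefficients.** Define

$$Z^{j,\chi}_{ss'}=\frac1w\sum_t\xi(s,s',t)\,z_j(s,s',t)\,\chi(t).$$

Fourier inversion gives $z_j(a)=\xi(a)\sum_\chi Z^{j,\chi}_{ss'}\chi(t)$. Expanding each matrix optimally expresses $z_j$ in the dictionary, with coefficient norm $\sum_\chi\nu(Z^{j,\chi})$.

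Fix $j$ and $\chi$. The entries of $Z=Z^{j,\chi}$ are independent averages of $w$ random signs. Each has second moment $1/w$ and fourth moment at most $3/w^2$. So $\|Z_s\|_2^2$ has mean $\kappa/w$ and variance at most $2\kappa/w^2$. Therefore

$$\mathbb E\max_s\|Z_s\|_2^2\le\frac\kappa w+\Big(\sum_s\operatorname{Var}\|Z_s\|_2^2\Big)^{1/2}\le\frac{3\kappa}w.$$

Step 1 now gives $\mathbb E\,\nu(Z)\le3\sqrt{\kappa/w}$. Sum over $\chi$ and average over $j$. The result has expectation at most $3\sqrt{\kappa w}=3\sqrt{2^q/\kappa}$, so some choice of $\xi$ meets this bound. □

### E.2 Proof of Lemma 3.2

Applying Lemma 2.4 to the whole table would lose a factor $\mathrm{poly}(h)$ in spins. We first halve the table $O(\log h)$ times, controlling the errors after each halving.

Let $C$ be the logarithmic exponent in Lemma 2.4, and put $\ell=\lceil C\log h\rceil$. For bounded $h$, take $\mathcal C(D)=D$ and $R(y,b)=y_b$, use Lemma 2.2, and require $\lambda\ge2^{h+1}$. We may thus assume $1\le\ell<h$.

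**Step 1: Nested Encoding.** For a table $D$ on $h-\ell$ bits, put $\mathcal C_\ell(D)=E(D)$. For $j=\ell-1,\dots,0$ and a table $D$ on $h-j$ bits, let $D^\pm$ be its restrictions by the first bit, and put

$$\mathcal C_j(D)=E_{\eta_j}\big(\mathcal C_{j+1}(D^+),\,\mathcal C_{j+1}(D^-)\big),\qquad\eta_j=(j+1)^{-2}.$$

Set $\mathcal C=\mathcal C_0$. The lengths $n_j$ of these encodings satisfy $n_j\le2(1+\eta_j)n_{j+1}$. Since $\sum_j\eta_j$ converges, $n_j=O(2^{h-j})$.

**Step 2: Halving.** Introduce registers $y^1,\dots,y^\ell$ of lengths $n_1,\dots,n_\ell$, and put $y^0=y$. The first $2n_{j+1}$ coordinates of $y^j$ form two blocks, labeled $+$ and $-$. Let $Q_j$ be the distance between $y^{j+1}$ and the block labeled $b_{j+1}$. This is an average of $n_{j+1}$ functions of four spins, so it has cost $(O(n_j),O(1))$.

Let $S_j$ be the penalty of Lemma 2.3 for $E_{\eta_j}$. Put

$$\rho_j=\delta(j+1)^{-4},\qquad P_j=\frac{Q_j+4S_j(y^j)}{\rho_{j+1}}.$$

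Fix $D$ and $b$. Let $D_j$ be the restriction of $D$ by $b_1,\dots,b_j$, and let $e_j=\operatorname{dist}(y^j,\mathcal C_j(D_j))$. If $e_j\le\rho_j$, then $e_j\le\rho\eta_j^2$, so $e_j\le S_j(y^j)$. Since $n_j\le4n_{j+1}$, the triangle inequality gives $e_{j+1}\le Q_j+4e_j\le\rho_{j+1}P_j$. Thus

$$e_j\le\rho_j\ \text{ and }\ P_j<1\quad\Longrightarrow\quad e_{j+1}\le\rho_{j+1}. \tag{E.1}$$

**Step 3: Reading the Small Table.** Put $b'=(b_{\ell+1},\dots,b_h)$. Introduce a register $x$ intended to hold $E(b')$, and an output spin $o$. Apply Lemma 2.5 to $\Phi=E$, with input weights $1$ and equal output weights summing to $1/\delta$. The resulting function has cost $(\mathrm{poly}(h),O(h))$, and $G(b',x)<1$ implies $\operatorname{dist}(x,E(b'))\le\delta$.

Let $T(y^\ell,x,o)$ be the penalty of Lemma 2.4 for the set of all triples $(E(D'),E(b''),D'(b''))$, where $D'$ is a table on $h-\ell$ bits and $b''$ is an address. Two membership checks and a multiplexer recognize this set with $O(2^{h-\ell})$ gates. Hence $T$ uses $O(2^{h-\ell}h^C)=O(2^h)$ auxiliary spins. Define

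$$R(y,b)=\min_{y^1,\dots,y^\ell,\,x,\,o}\Big\{o+2\Big(\sum_{j<\ell}P_j+G(b',x)+T(y^\ell,x,o)\Big)\Big\}.$$

This function does not depend on $D$. It uses $O(2^h)$ auxiliary spins and has strength $O(\ell^5+h)=O(h)$.

**Step 4: Verification.** Take $\lambda\ge2/\delta$. Always $R\ge-1$, so the inequality in (3.1) holds when $e_0>\delta$.

Suppose $e_0\le\delta=\rho_0$, and consider any assignment of the registers. If some $P_j$, $G$ or $T$ is at least $1$, the expression being minimized is at least $1\ge D(b)$. Otherwise (E.1) puts $y^\ell$ within $\delta$ of $E(D_\ell)$, and $x$ is within $\delta$ of $E(b')$. These nearby codewords are unique, so $T<1$ forces $o=D_\ell(b')=D(b)$. In both cases the expression is at least $D(b)$. Hence $R(y,b)\ge D(b)$.

When $y=\mathcal C(D)$, the intended assignment makes every penalty vanish. This gives $R(\mathcal C(D),b)=D(b)$. □

### E.3 Proofs of Theorem 3.1 and Corollary 3.1.1

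We begin with the counting bound.

**Lemma E.1 (Entropy).** Let $L\ge1$ and $0<\varepsilon\le1$. Put $v=p+k$ and $Q=\lceil16vL^2/\varepsilon^2\rceil$. Then $\mathcal F(p,k,L)$ has an $\varepsilon$-net $\mathcal G$ in the supremum norm with

$$\log|\mathcal G|=O\big(Q\log(2+v^2/Q)\big).$$

For Hamiltonians of order $d$, the same bound holds with $v^d$ in place of $v^2$.

*Proof.* Write $H-K_0=L\,\mathbb E[\phi]$, where the random function $\phi$ is zero or a signed monomial. There are $D\le2v^2+1$ choices for $\phi$. Replace the expectation by an average of $Q$ independent samples. At each of the $2^v$ configurations, the error exceeds $\varepsilon/2$ with probability at most $2e^{-Q\varepsilon^2/(8L^2)}\le2e^{-2v}$. Some sample is therefore accurate to $\varepsilon/2$ everywhere.

Since $|K_0|\le L+1$, rounding $K_0$ to the nearest multiple of $\varepsilon$ leaves $O(L/\varepsilon)$ choices. The total error is at most $\varepsilon$, and minimizing over auxiliary spins preserves this bound. The number of possible averages is at most $\binom{Q+D}{Q}\le(e(1+D/Q))^Q$. For order $d$, use $D\le2v^d+1$. □

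*Proof of Theorem 3.1.*

**Step 1: Real Targets.** Suppose that the integer $q\ge0$ and the power of two $\kappa$ satisfy

$$q\le p/2,\qquad\kappa^2\le2^q,\qquad q+3\kappa\le p/2+3. \tag{E.2}$$

Expand $f$ as in (D.1). Represent digit $f_t$ by Proposition 3.1 with parameters $q_t=\min(q+t,\lfloor p/2\rfloor)$ and $\kappa_t$, where $\kappa_t=\kappa$ for $t\le\kappa$ and $\kappa_t=1$ otherwise. By (E.2), $\kappa_t^2\le2^{q_t}$ and $4^{\kappa_t}2^{q_t}\le8\cdot2^{p/2}$.

Represent the remainder by Lemma 2.2. The total number of auxiliary spins is $O(2^{p-q})+\tilde O(2^{p/2})$. The total strength is

$$O\Big(p+\sum_t2^{-t}\sqrt{2^{q+t}/\kappa_t}\Big)=O\big(p+\sqrt{2^q/\kappa}+2^{(q-\kappa)/2}\big)\le C_2\big(p+\sqrt{2^q/\kappa}\big)$$

for an absolute constant $C_2\ge1$.

**Step 2: Choice of Parameters.** Put $C_0=2C_2$ and $L_0=L/C_0\ge p$. Define

$$q_0=\min\big(\lfloor2\log L_0\rfloor,\lfloor p/2\rfloor\big),\qquad\Gamma=\lfloor p/2\rfloor-q_0.$$

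Let $\kappa$ be the largest power of two not exceeding $\max(1,\Gamma/4)$, and put $q=q_0+\log\kappa$.

If $\kappa=1$, then (E.2) is immediate. If $\kappa>1$, then $q+3\kappa\le q_0+4\kappa\le p/2$ and $2^{q_0}\ge p^2/2\ge\kappa$, which again gives (E.2). The strength is at most $C_2(p+L_0)\le L$.

If $\Gamma=0$, then $2^{p-q}=O(2^{p/2})$. Otherwise $2^{q_0}=\Theta(L^2)$ and $4^\Gamma=\Theta(2^p/L^4)$. It follows that $\kappa=\Theta(\log(2+2^p/L^4))$, and so $2^{p-q}=O(\Psi(p,L))$. This proves the upper bound.

**Step 3: Lower Bound.** Let $k=N_{\rm aux}(p,L)$ and $v=p+k$. In a $\tfrac12$-net, the $2^{2^p}$ functions with values $\pm1$ need distinct net points. Lemma E.1 gives

$$2^p=O\big(vL^2\log(2+v/L^2)\big).$$

If $v\ge2^p/L^2$, then $v\ge\Psi(p,L)$. Otherwise $v/L^2\le2^p/L^4$, and the display gives $v=\Omega(\Psi(p,L))$. Lemma D.1 also gives $v\ge2^{(p-1)/2}$. For large $p$ this exceeds $2p$, so $k\ge v/2$. □

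*Proof of Corollary 3.1.1.* In this range $\log(2+2^p/L^4)=\Theta_\gamma(p)$, and $\Psi(p,L)$ exceeds $p^{C_1}2^{p/2}$ for large $p$. This proves the first claim.

For order $d$, Lemma E.1 gives $2^p=O(dvL^2\log(2v))$. Either $v\ge2^p$ or $\log(2v)\le p+1$. In both cases $v=\Omega(2^p/(dpL^2))$, which exceeds $2p$ for large $p$. □

### E.4 Proof of Theorem 3.2

Put $\varrho=L\sqrt{k\log k/n}$. The assumptions give $\varrho\le1$.

**Step 1: Upper Bound.** Take the net $\mathcal G$ of Lemma E.1 with $\varepsilon^2=\varrho$, and clip its members to $[-1,1]$. Since $p\le k$, we have $\log(2|\mathcal G|)=O(kL^2\log k/\varrho)=O(n\varrho)$. Let $\hat m$ minimize the empirical squared loss over $\mathcal G$.

The variable $Z_g=(B-g(A))^2-(B-m(A))^2$ satisfies $|Z_g|\le4$, $\mathbb EZ_g=\|g-m\|_2^2$ and $\mathbb EZ_g^2\le16\,\mathbb EZ_g$. Let $\bar Z_g$ be its sample mean. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$,

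$$|\bar Z_g-\mathbb EZ_g|\le\tfrac12\mathbb EZ_g+O\Big(\frac{\log(2|\mathcal G|)+x}{n}\Big)\qquad\text{for all }g\in\mathcal G.$$

On this event, comparing $\hat m$ with the net point closest to $m$ gives $\|\hat m-m\|_2^2\le3\varepsilon^2+O(\varrho+x/n)$. Integrating over $x$ bounds the risk by $O(\varrho)$.

**Step 2: A Hypercube inside the Model.** Put $c_2=\gamma/(6C_1)$ and $c_1=\sqrt{c_2}/4$. Now set $\varepsilon^2=c_1\varrho\le1/4$ and $L'=L/\varepsilon$. The upper limit on $n$ gives $L'^2\le k^{1-\gamma/2}/c_1$.

Let $p'$ be the largest integer with $2^{p'}\le c_2kL'^2\log k$. For large $k$,

$$p'\ge p_0,\qquad2^{p'}\le k^{2-\gamma/3},\qquad2^{p'}/L'^4\ge k^{\gamma/3}.$$

Hence $p'\le2\log k\le p$ and $L'\ge C_0p'$. Also $C_1\Psi(p',L')\le3C_1c_2k/\gamma=k/2$, and $p'^{C_1}2^{p'/2}\le k/2$ for large $k$. Theorem 3.1 gives $N_{\rm aux}(p',L')\le k$. Scaling by $\varepsilon$ shows that $\mathcal F(p,k,L)$ contains $\varepsilon g$ for every $\pm1$-valued function $g$ of the first $p'$ covariates.

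**Step 3: Assouad's Argument [20].** The first $p'$ covariates divide the cube into $2^{p'}$ cells. If two functions $g$ differ on one cell, the Kullback–Leibler divergence between their sample distributions is

$$n2^{-p'}\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le4n2^{-p'}\varepsilon^2\le\frac{8n\varepsilon^4}{c_2kL^2\log k}=\frac{8c_1^2}{c_2}=\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

Draw $g$ uniformly, and let $\hat m$ be any estimator. On each cell, the sign of the average of $\hat m$ differs from $g$ with probability at least $1/4$. When it does, the mean squared error on that cell is at least $\varepsilon^2$. Averaging over the cells bounds the risk below by $\varepsilon^2/4=c_1\varrho/4$. □
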